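\documentclass[11pt,a4paper]{article}

\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\maxstp}{\textnormal{\textsc{MaxSTP}}}
\newcommand{\clique}{\textnormal{\textsc{Clique}}}
\newcommand{\Wone}{\textnormal{\textsf{W[1]}}}
\newcommand{\FPT}{\textnormal{\textsf{FPT}}}
\newcommand{\pbox}[2]{%
\begin{center}
\fbox{\begin{minipage}{0.94\columnwidth}
#1\\[5pt]
\begin{tabular}{l p{0.75\linewidth}}
#2
\end{tabular}
\end{minipage}}
\end{center}}

\title{Hardness of Maximum Satisfiability of\\ Simple Temporal Problems without Sidon Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \maxstp, one is given a collection of simple temporal constraints and must satisfy as many of them as possible. Fichte, Groven, Jonsson, Lagerkvist, and de Vlas proved that this problem is \Wone-hard when parameterized by the number of variables $n$. They also proved that, under the exponential-time hypothesis, it has no $2^{o(n\log k+f(n))}$-time algorithm, where $k$ is the magnitude of the constants and $f$ is any computable function. Their reduction uses Sidon sets, colors, and weights. We prove both statements by a short reduction from \clique\ that uses none of these. It adapts a construction of Giannopoulos, Knauer, and Rote for general linear equations, and the only arithmetic it needs is that a two-digit number determines its digits.
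\end{abstract}

\section{Introduction}

The \emph{simple temporal problem} (STP) of Dechter et al.~\cite{DMP91} asks whether a number of time points can be placed on a line so that given bounds on their positions and differences are met. Shortest-path algorithms answer this question in polynomial time. When the answer is negative, it is natural to keep as much of the data as possible, and this leads to the optimization problem \maxstp. It is \textsf{NP}-hard, and its parameterized complexity has been studied with respect to the number of discarded constraints~\cite{DJOO22} and to structural measures of the instance~\cite{BGMM22,FGJLV26}.

Fichte et al.~\cite{FGJLV26} consider the number of variables $n$ and the \emph{magnitude} $k$, which is the largest absolute value of a finite constant in the instance. They solve instances with binary constraints in $O^*((k+3)^n)$ time, and their central result~\cite[Theorem~3]{FGJLV26} is a corresponding lower bound. It states that the problem is \Wone-hard with parameter $n$ and that the \emph{exponential-time hypothesis} (ETH) excludes running time $2^{o(n\log k+f(n))}$ for every computable $f$. Their proof, the only one we know of, reduces from \textsc{Multicolor Clique}. It labels the vertices with the elements of a \emph{Sidon set}, so that an edge can be recognized from the difference of two labels, and it enforces the use of these labels by heavily weighted constraints.

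We give a simpler proof of this lower bound in Section~\ref{sec:main}. The idea is to spend two variables on each vertex of the clique. If the vertices are $0,\dots,N-1$, then one variable stores the vertex $u$ as $u$ and the other stores it as $-Nu$. The difference between a variable of the first kind and one of the second kind is a two-digit number in base $N$, and its digits are the two stored vertices. We list the allowed numbers as equations and ask for one satisfied equation from each list. The only result we import is the hardness of \clique.

The digit encoding and the counting argument are due to Giannopoulos et al.~\cite[Section~5]{GKR09}, who used them for systems of general linear equations. Their equations multiply a variable by $N$, which the STP does not permit. Our contribution is to observe that a second variable can do this multiplication, and that it can be checked by the same kind of list as an edge. Section~\ref{sec:consequences} shows that the two hardness results that Fichte et al.\ derive from their reduction also follow from ours, and Section~\ref{sec:comparison} compares the three constructions.

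\section{Preliminaries}

We write $[c]=\{1,\dots,c\}$, and $O^*(\cdot)$ suppresses factors that are polynomial in the size of the input. Graphs are finite, undirected, and without loops.

\subsection{Simple Temporal Constraints}

A \emph{simple temporal constraint} is either binary, $a\le x-y\le b$, or unary, $a\le x\le b$. Here $x$ and $y$ are rational variables, $a\in\mathbb{Z}\cup\{-\infty\}$, and $b\in\mathbb{Z}\cup\{\infty\}$. A binary constraint with $a=b$ is called an \emph{equation} and is written $x-y=a$.

\pbox{\maxstp}{
Input: & A set $V$ of variables, a multiset $C$ of simple temporal constraints over $V$, and an integer $m$.\\
Question: & Does some assignment $V\to\mathbb{Q}$ satisfy at least $m$ constraints of $C$?}

\noindent
As in~\cite{FGJLV26}, $\maxstp_b$ is the special case in which all constraints are binary. Throughout, $n=|V|$ and $k$ is the magnitude of $C$. The \emph{primal graph} of an instance is the graph on $V$ in which two variables are adjacent when some constraint contains both.

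\subsection{Parameterized Complexity}

We refer to Cygan et al.~\cite{CFK15} for background, including treewidth. An \emph{\FPT-reduction} maps an instance $I$ with parameter $p$ to an equivalent instance with parameter at most $g(p)$, in time $O^*(g(p))$, for some computable $g$. Such reductions transfer \Wone-hardness. The ETH~\cite{IP01} asserts that there is a $\delta>0$ such that 3-SAT on $\nu$ variables has no $O^*(2^{\delta\nu})$-time algorithm.

In the expression $o(n\log k+f(n))$, we only require that the ratio to $n\log k+f(n)$ tends to zero when $n$ and $k$ both tend to infinity. Our lower bound therefore also holds under any stricter reading of this notation.

\section{Two Digits are Sufficient}\label{sec:main}

We reduce from the following problem.

\pbox{\clique}{
Input: & A graph $G$ with $N$ vertices and an integer $c$.\\
Param.: & $c$.\\
Question: & Does $G$ have $c$ pairwise adjacent vertices?}

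\begin{theorem}[\cite{DF95,CHKX06}; see also {\cite[Theorem~14.21]{CFK15}}]\label{thm:clique}
\clique\ is \Wone-hard. Assuming the ETH, there is no computable function $g$ such that \clique\ can be solved in $g(c)N^{o(c)}$ time.
\end{theorem}

We use one fact about integers: if $u,v\in\{0,\dots,N-1\}$, then $u+Nv$ determines both $u$ and $v$, since they are its digits in base $N$. Table~\ref{tab:digits} shows how a clique will be represented.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|}\hline
$x_i-y_j$ & $y_1=-20$ & $y_2=-50$ & $y_3=-70$\\ \hline
$x_1=2$ & 22 & 52 & 72\\
$x_2=5$ & 25 & 55 & 75\\
$x_3=7$ & 27 & 57 & 77\\ \hline
\end{tabular}
\caption{The triangle $\{2,5,7\}$ in a graph with $N=10$ vertices. A diagonal entry has two equal digits, and the digits of any other entry form an edge.}
\label{tab:digits}
\end{table}

\begin{theorem}\label{thm:main}
$\maxstp_b$, and hence \maxstp, is \Wone-hard with parameter $n$. Assuming the ETH, there is no computable function $f$ such that it can be solved in time $O^*(2^{o(n\log k+f(n))})$ or in time $O^*(f(n)k^{o(n)})$. Both claims hold even if all constraints are equations and none is repeated.
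\end{theorem}

\begin{proof}
Let $(G,c)$ be an instance of \clique\ with vertex set $U=\{0,\dots,N-1\}$. We may assume that $2\le c\le N$. For $i,j\in[c]$, let $R_{ij}\subseteq U^2$ consist of the pairs of equal vertices if $i=j$, and of the pairs of adjacent vertices if $i\ne j$. We take variables $z,x_1,\dots,x_c,y_1,\dots,y_c$ and the following lists of equations, for all $i,j\in[c]$:
\begin{align*}
X_i&: & x_i-z&=u && \text{for each } u\in U,\\
Y_j&: & z-y_j&=Nv && \text{for each } v\in U,\\
D_{ij}&: & x_i-y_j&=u+Nv && \text{for each } (u,v)\in R_{ij}.
\end{align*}
Let $m=c^2+2c$ be the number of lists. We claim that $G$ has a clique of size $c$ if and only if some assignment satisfies at least $m$ equations.

\smallskip\noindent
\emph{Forward direction.}
Given a clique $\{w_1,\dots,w_c\}$, set $z=0$, $x_i=w_i$, and $y_j=-Nw_j$. Then $x_i-y_j=w_i+Nw_j$ and $(w_i,w_j)\in R_{ij}$, so every list contains a satisfied equation.

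\smallskip\noindent
\emph{Backward direction.}
The equations in a list have the same left-hand side and different right-hand sides, so at most one of them holds. An assignment that satisfies $m$ equations therefore satisfies one in every list. From $X_i$ and $Y_j$ we get vertices $u_i,v_j\in U$ with $x_i-z=u_i$ and $z-y_j=Nv_j$, and adding these gives
\[
x_i-y_j=u_i+Nv_j .
\]
Comparing digits with the satisfied equation in $D_{ij}$ yields $(u_i,v_j)\in R_{ij}$. For $i=j$ this says that $u_j=v_j$, so for $i\ne j$ it says that $u_i$ and $u_j$ are adjacent. Thus $u_1,\dots,u_c$ form a clique of size $c$.

\smallskip
The instance has at most $mN^2=O(N^4)$ equations, all different, and it can be written down in polynomial time. Since $n=2c+1$, this is an \FPT-reduction, and \Wone-hardness follows from Theorem~\ref{thm:clique}. Moreover, $k=N^2-1$ and $N\ge c$, so both $n$ and $k$ tend to infinity with $c$. An algorithm with the first running time would thus decide \clique\ in time
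\[
2^{o((2c+1)\cdot 2\log N+f(2c+1))}\cdot N^{O(1)}\le 2^{f(2c+1)}\cdot N^{o(c)}
\]
for all sufficiently large $c$, and brute force handles the remaining values of $c$ in polynomial time. The second running time likewise gives $f(2c+1)\cdot N^{o(c)}$. By Theorem~\ref{thm:clique}, both contradict the ETH.
\end{proof}

\section{Consequences for Graph Parameters}\label{sec:consequences}

Fichte et al.\ obtain two more hardness results from their reduction. We check that ours can take its place. The statements, and the subdivision argument in the second proof, are theirs.

\begin{theorem}[{\cite[Theorem~4]{FGJLV26}}]
For every computable graph parameter $\kappa$, the problem \maxstp\ is \Wone-hard when the parameter is the value of $\kappa$ on the primal graph.
\end{theorem}

\begin{proof}
The maximum of $\kappa$ over the finitely many graphs on $n$ vertices is a computable function of $n$. Hence the identity map is an \FPT-reduction from the problem in Theorem~\ref{thm:main}.
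\end{proof}

\begin{theorem}[{\cite[Theorem~8]{FGJLV26}}]
On instances of magnitude $1$, the problem $\maxstp_b$ is \Wone-hard when the parameter is the treewidth of the primal graph.
\end{theorem}

\begin{proof}
Every equation constructed in the proof of Theorem~\ref{thm:main} has the form $p-q=a$ with $0\le a<N^2$. Whenever $a\ge2$, replace it by the $a$ equations $t_{r-1}-t_r=1$ for $r\in[a]$, where $t_0=p$, $t_a=q$, and $t_1,\dots,t_{a-1}$ are new variables. For any values of $p$ and $q$, setting $t_r=p-r$ for $0<r<a$ satisfies the first $a-1$ of these equations, and all $a$ can be satisfied if and only if $p-q=a$. Increasing $m$ by $a-1$ for each replacement therefore gives an equivalent instance, of magnitude $1$ and polynomial size.

Removing the $2c+1$ original variables from the new primal graph leaves disjoint paths, which have a tree decomposition of width at most $1$. Adding the original variables to every bag shows that the treewidth is at most $2c+2$.
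\end{proof}

\section{A Comparison with Earlier Reductions}\label{sec:comparison}

The reduction of Fichte et al.~\cite{FGJLV26} has one variable for each clique vertex and a reference variable $z$, and each vertex $u$ receives a single label $s_u$. It needs the difference $s_u-s_v$ to determine the pair $(u,v)$ whenever $u\ne v$, which is the definition of a Sidon set. The labels must also be small and efficiently computable, and for this they rely on a construction described by Dabrowski et al.~\cite[Section~2.3]{DJOO24}. With two labels per vertex, we only need $u-(-Nv)$ to determine $(u,v)$, and this is division with remainder. Their proof also repeats each vertex constraint more times than there are edges, and it counts the satisfied vertex and edge constraints in separate steps. In ours, the observation that each list contributes at most one equation covers all constraints at once. The cost is $2c+1$ variables instead of $c+1$, which affects neither claim of the theorem.

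Giannopoulos et al.~\cite[Section~5]{GKR09} prove that satisfying as many general linear equations as possible is \Wone-hard in the number of variables. They use the equations $x_i=u$ for vertices and $x_i+Nx_j=u+Nv$ for edges, and they note that at most one equation in each parallel family can hold. Our lists $X_i$ and $D_{ij}$ with $i\ne j$ are these families, with $y_j$ in place of $-Nx_j$ when $z=0$. The added lists $Y_j$ and $D_{jj}$ force $y_j=-Nx_j$ using differences only. The pattern of the relations $R_{ij}$, with equality on the diagonal and adjacency elsewhere, is familiar from the standard reduction of \clique\ to \textsc{Grid Tiling}~\cite[Chapter~14]{CFK15}.

\section{Concluding Remarks}

We have shown that the \Wone-hardness of \maxstp\ in the number of variables, and the accompanying lower bound under the ETH, follow from the hardness of \clique\ by writing edges as two-digit numbers. Like the original theorem, ours determines the exponent of $k$ only up to a constant factor. Indeed, the reduction doubles the number of variables and squares the range of values. Deciding whether the $O^*((k+3)^n)$ algorithm of Fichte et al.\ can be improved to $O^*(k^{(1-\varepsilon)n})$ for some $\varepsilon>0$ and all large $k$ would thus need a different argument.

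\end{document}
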